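# Explicit Quasi-Random Sequences for Mean-Square Recovery of Signals with Sparse Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The recovery of a band-limited signal with a sparse, unknown spectrum from noisy samples is examined. Random sampling points make this problem stable in the mean-square sense once their number is nearly linear in the number $k$ of active frequencies. The explicit constructions known to do so use about $k^2$ points. We show that the exponent can be brought arbitrarily close to one. For every integer $J\ge1$ and every $0<\varepsilon<1$ we construct, in polynomial time, at most $Jk^{1+1/(2J)+\varepsilon}\exp(C_\varepsilon(\log\log N)^2)$ points with the following property. On these points, every trigonometric polynomial with $k$ terms and degree at most $N$ has a mean square of at least $(1-\varepsilon)/J$ times its energy. This is the lower half of the restricted isometry property; the upper half is not claimed. Consequently, for every $0<\gamma<1$ there is an explicit equidistributed sequence whose first $n$ terms give, under Gaussian noise, the minimax order of the mean integrated square error for $2\le k\le n^{1-\gamma}$ and $n\le N\le n^{O(1)}$. Versions for multiband signals on the real line, for the discrete Fourier transform and for multivariate signals are also given.

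## 1. Introduction

A basic question of sampling theory is whether the benefits of random sampling can be obtained from points given by a deterministic rule. Suppose that we observe

$$y_j=f(t_j)+z_j,\qquad j=1,\dots,n,$$

where the noise has mean zero and variance $\sigma^2$. The signal belongs to the class $BL(\Omega)$ of finite energy functions with spectrum in $[-\Omega,\Omega]$, and an estimate $\tilde f$ is judged by

$$MISE(\tilde f)=\mathbf E\int|\tilde f(t)-f(t)|^2dt .$$

Pawlak and Rafajłowicz [15] proposed to take the $t_j$ from the quasi-random sequence $\mathrm{frac}(j\vartheta)$, with $\vartheta$ irrational, rescaled to an interval $[-T,T]$. For signals decaying like $|t|^{-r-1}$ they obtained the rate $n^{-(2r+1)/(2r+3)}$. Their method estimates one coefficient per Nyquist interval, so its variance is proportional to $\Omega$.

Random points can do much more. With them, the sample size and the error depend on the occupied part of the spectrum, wherever it lies, and only logarithmically on $\Omega$. The reason is best seen for periodic signals. Write $e(t)=\exp(2\pi\sqrt{-1}\,t)$ and let

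$$g(t)=\sum_{|\xi|\le N}c_\xi e(\xi t),\qquad \|g\|_n^2=\frac1n\sum_{j=1}^n|g(\tau_j)|^2, \tag{1}$$

where $\xi$ is an integer and $\tau_j\in[0,1)$. The energy of $g$ over a period is $\|c\|_2^2$. We call $g$ *$k$-sparse* if at most $k$ coefficients are nonzero. Mean-square recovery rests on the inequality

$$\|g\|_n^2\ge\kappa\|c\|_2^2\qquad\text{for all $k$-sparse } g, \tag{2}$$

with $\kappa>0$ independent of $k$ and $N$. At least $k$ points are necessary, and $O(k\log^2k\log N)$ random points are sufficient [5], [9].

The sequence $\mathrm{frac}(j\vartheta)$ violates (2) already for $k=2$ when $N/n\to\infty$. Indeed, Dirichlet's theorem gives $1\le\xi\le N$ such that $|1-e(\xi j\vartheta)|\le2\pi n/N$ for all $j\le n$.

The aim of this paper is to construct quasi-random points that do satisfy (2). When $N$ is bounded by a power of $k$, we obtain:

- a constant $\kappa$ of order $\gamma$ with $O(k^{1+\gamma})$ points, for every fixed $0<\gamma<1$;
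- $\kappa=1-\varepsilon$ with $O(k^{3/2+\varepsilon})$ points, for every fixed $0<\varepsilon<1$.

Earlier deterministic sampling sets with mean-square guarantees use moduli that are large primes [11], Weil's exponential sums [19], or derandomized concentration inequalities [12]. They control the correlation of each pair of frequencies and need at least of order $k^2$ points when $N$ is large. This is often called the square-root bottleneck. Li and Nakos [12] raise the problem of a subquadratic deterministic scheme with an $\ell_2/\ell_1$ error bound, and relate it to the explicit construction of restricted isometries. We obtain such a scheme without constructing a restricted isometry.

More is known for measurements other than signal samples. The chirp matrices of [3] are restricted isometries with an exponent slightly below 2. The almost Euclidean sections of [8], [10] concern a number of measurements close to the ambient dimension. Expander graphs give recovery from nearly linearly many measurements [1], also for the Walsh–Hadamard transform [6], but with the error measured in $\ell_1$. We know of no earlier explicit matrices of any kind, with unit columns, that satisfy the analogue of (2) with $k^{1+\gamma}$ rows and an arbitrary power of $k$ columns.

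Our proof borrows two ideas. The first is the reuse of random bits through the designs of Nisan and Wigderson [14], as in Trevisan's extractor [18] and its refinements [16], [17]. We apply it to residues modulo small primes. The second is to group coefficients by size and to follow an isolating stage by a noise-reducing stage, as in the random sketch of Gilbert, Strauss, Tropp and Vershynin [7]. Related combinations of expanders with incoherent matrices occur in [8], [10].

## 2. Reconstruction Algorithms with Quasi-Random Grids

As in [15], a sequence in $[0,1)$ is called quasi-random if it is equidistributed. Ours is assembled from *grids*, that is, from sets $\{\mathrm{frac}(\theta+l/Q):0\le l<Q\}$. A grid folds the spectrum modulo its size:

$$\frac1Q\sum_{l=0}^{Q-1}|g(\theta+l/Q)|^2=\sum_{a=0}^{Q-1}\Big|\sum_{\xi\equiv a\ (\mathrm{mod}\ Q)}c_\xi e(\xi\theta)\Big|^2. \tag{3}$$

The sizes $Q$ are chosen with the following count in mind. To separate the $i$-th largest coefficient from the larger ones, we use a modulus of size about $i$. This step only has to succeed for most coefficients, so a very short list of moduli will do. To suppress the smaller coefficients, we multiply by a second modulus of size about $\sqrt{k/i}$, drawn from a list of the same length. The cost is about $i\cdot\sqrt{k/i}\cdot\sqrt{k/i}=k$ points for every $i$.

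**Parameters.** Let $k\ge1$, let $N\ge16$ and $J\ge1$ be integers, and let $0<\varepsilon<1$. Put $\delta=\varepsilon/100$ and $\eta=\delta^2$. Let $L=2^\ell$ be the least power of two such that

$$L^\eta\ge2\log_2(2N)\quad\text{and the $L$-th prime is at most }L^{1+\eta}.$$

Then $L\ge1/\delta$, and Chebyshev's estimate gives $\ell\le C_\varepsilon\log\log N$. Here and below $C$ denotes a constant depending only on its subscripts.

Let $\mathcal P$ be the set of the first $L$ primes, labelled by the strings in $\{0,1\}^\ell$. A nonzero integer $x$ with $|x|\le2N$ has at most $\log_2(2N)$ prime divisors. Hence, for $p$ uniform in $\mathcal P$,

$$\Pr(p\mid x)\le\beta:=\tfrac12L^{\eta-1}. \tag{4}$$

Note that $1/L\le\beta<1$. Let $M$ be the least positive integer with $L^{2M}\ge kL$, and set

$$w=\lceil\ell/\eta\rceil,\qquad u=\lceil4(10\eta M+1)/\delta\rceil .$$

We shall use the immediate consequences

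$$L^{2M}\le kL^3,\qquad 2^{-u}\le\delta/4,\qquad 1+\eta(M+u)\le u. \tag{5}$$

**Words.** For $W,W'\in\{1,\dots,w\}^\ell$ let $\mathrm{ag}(W,W')$ be the number of coordinates in which they agree. Choose $W_1,\dots,W_{2M}$ in turn, each as the lexicographically first word such that

$$\sum_{i'<i}2^{\mathrm{ag}(W_i,W_{i'})}\le(1+2\eta)(i-1). \tag{6}$$

Such a word exists, because the mean of $2^{\mathrm{ag}(W,W')}$ over all $W$ is $(1+1/w)^\ell\le e^\eta\le1+2\eta$. This is the weak design of [16].

**Moduli.** Put $M_\alpha=\lfloor\alpha M/J\rfloor$ for $0\le\alpha\le J$. For $1\le\alpha\le J$, a modulus of *type $\alpha$* is a product

$$q=p_1p_2\cdots p_{M+M_\alpha+u}\cdot p'_1\cdots p'_u$$

of primes from $\mathcal P$, not necessarily distinct. The prime $p_i$ is called *tied* if $i\le2M_{\alpha-1}$, or if $i$ is odd and $i\le2M_\alpha$. All the other $p_i$, and all the $p'_i$, are *free*.

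The free primes range independently over $\mathcal P$. The tied primes are all read from one binary $\ell\times w$ array $Y$: a tied $p_i$ is the prime with the label

$$\big(Y_{1,W_i(1)},\dots,Y_{\ell,W_i(\ell)}\big).$$

An *outcome* of type $\alpha$ is a choice of $Y$ and of the free primes. The number of outcomes is

$$D_\alpha=2^{\ell w}L^{M-M_{\alpha-1}+2u}.$$

All outcomes will be used, so probabilities over outcomes are only a way of counting.

**Sampling points.** Since $q\le L^{(1+\eta)(M+M_\alpha+2u)}$, we always have

$$JLD_\alpha\,q\le n_0:=\Big\lceil J\,2^{\ell w}L^{1+(1+\eta)(2M+M/J+1+4u)}\Big\rceil .$$

Let $n\ge n_0$. For each type $\alpha$ and each of its outcomes, take one grid whose size $Q$ is the largest multiple of $q$ not exceeding $n/(JD_\alpha)$. Then

$$\Big(1-\frac1L\Big)\frac n{JD_\alpha}\le Q\le\frac n{JD_\alpha}. \tag{7}$$

If necessary, add one more grid, of at most $n/L$ points, to bring the total to $n$. The shifts $\theta$ play no role in the proofs. Giving the grids the successive shifts $\vartheta,2\vartheta,\dots$, with $\vartheta=(\sqrt5-1)/2$, makes all the points distinct.

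We denote this design by $\mathcal D(n,k,N,J,\varepsilon)$. Each search in (6) runs over $w^\ell\le n$ words, and all the primes are smaller than $n$. The design is therefore computed in time polynomial in $n$.

**The infinite sequence.** Given $0<\gamma<1$, concatenate for $h=0,1,2,\dots$ the blocks

$$\mathcal D\big(2^h,\ 2^{(h+2)(1-\gamma)},\ 2^{h^2},\ \lceil1/\gamma\rceil,\ \gamma/2\big), \tag{8}$$

each listed grid by grid. We shall see that (8) is defined for all but finitely many $h$. For the remaining $h$ use a single grid of $2^h$ points.

**The estimate.** To cover nonperiodic signals later, we allow a bounded deterministic perturbation of the data:

$$y_j=g(\tau_j)+b_j+z_j,\qquad|b_j|\le b. \tag{9}$$

Let $\tilde g$ be a polynomial of degree at most $N$ whose coefficients $\tilde c$ minimize the Lasso criterion

$$\frac1{2n}\sum_{j=1}^n|y_j-\tilde g(\tau_j)|^2+\lambda\|\tilde c\|_1,\qquad\lambda^2=\frac{64\sigma^2\log(nN)}n+\frac{b^2}k. \tag{10}$$

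If $\sigma=b=0$, we instead minimize $\|\tilde c\|_1$ among the polynomials that interpolate the data. Neither rule needs the location of the spectrum.

## 3. The Sampling Inequality

The main result is a form of (2) that applies to all polynomials, sparse or not.

**Theorem 1** *Let $k\ge1$, $N\ge16$, $J\ge1$ and $0<\varepsilon<1$. Then*

$$n_0\le J\,k^{1+\frac1{2J}+\varepsilon}\exp\big(C_\varepsilon(\log\log N)^2\big). \tag{11}$$

*For every $n\ge n_0$ and every $g$ of degree at most $N$, the design $\mathcal D(n,k,N,J,\varepsilon)$ satisfies*

$$J\|g\|_n^2\ge\Big(1-\frac\varepsilon2\Big)\|c\|_2^2-\frac\varepsilon2\cdot\frac{\|c\|_1^2}k. \tag{12}$$

*In particular, (2) holds with $\kappa=(1-\varepsilon)/J$.*

We first show that the tied primes separate frequencies almost as well as independent primes would. For an outcome of type $\alpha$ and for $1\le\nu\le M_\alpha$, put

$$R_\nu=\mathrm{lcm}(p_1,\dots,p_{2\nu},p'_1,\dots,p'_u).$$

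This number divides the grid size $Q$.

**Lemma 1** *Let $1\le\nu\le M_\alpha$, and let $S$ be a nonempty set of at most $L^{2\nu}$ integers in $[-N,N]$. For a uniform outcome of type $\alpha$, the expected number of elements of $S$ that are congruent modulo $R_\nu$ to another element of $S$ is at most $\delta|S|$.*

*Proof.* Let $X$ be uniform on $S$ and independent of the outcome, and let $X_i=X\bmod p_i$. Entropies $H$ are taken to the base $L$, with respect to $X$, for a fixed outcome.

Let $i_0$ be the number of integers $i\ge1$ with

$$L^{(1+4\eta)(i-1)}\le\beta|S|.$$

Since $\beta|S|<L^{2\nu}$, we have $i_0\le2\nu$. The inequality fails for $i=i_0+1$, and $\beta\ge1/L$, so

$$H(X)=\log_L|S|\le(1+4\eta)i_0+1. \tag{13}$$

We claim that, on average over the outcomes,

$$\mathbf E\,H(X_i\mid X_1,\dots,X_{i-1})\ge1-\eta\qquad\text{for }i\le i_0. \tag{14}$$

Freeze the whole outcome except for the $\ell$ bits that form the label of $p_i$. Then $p_i$ is uniform in $\mathcal P$. Let $\mathcal A$ be the set of all values taken by $p_1,\dots,p_{i-1}$ as these bits vary. If $p_i$ is free, then $|\mathcal A|\le i-1$. If $p_i$ is tied, an earlier tied prime $p_{i'}$ takes $2^{\mathrm{ag}(W_i,W_{i'})}$ values, and an earlier free prime takes one value. By (6), in both cases $|\mathcal A|\le(1+2\eta)(i-1)$.

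Put $Z=(X\bmod p)_{p\in\mathcal A}$. This variable does not depend on the unfrozen bits. For each value of those bits it determines $X_1,\dots,X_{i-1}$, and hence

$$H(X_i\mid X_1,\dots,X_{i-1})\ge H(X_i\mid Z).$$

The number of values of $Z$ is at most $L^{(1+\eta)(1+2\eta)(i-1)}\le\beta|S|$.

Let $X'$ be a conditionally independent copy of $X$ given $Z$. Then $\Pr(X'=X)$ equals the number of values of $Z$ divided by $|S|$, so it is at most $\beta$. The pair $(X,X')$ is independent of $p_i$, and (4) gives

$$\Pr\big(X'\equiv X\ (\mathrm{mod}\ p_i)\big)\le2\beta=L^{\eta-1}.$$

By Jensen's inequality,

$$\mathbf E_{p_i}H(X_i\mid Z)=-\mathbf E\log_L\Pr\big(X'\equiv X\ (\mathrm{mod}\ p_i)\ \big|\ X,p_i\big)\ge1-\eta .$$

Averaging over the frozen part proves (14).

Now let $B$ be the number of elements of $S$ congruent to $X$ modulo each of $p_1,\dots,p_{2\nu}$. Given $X_1,\dots,X_{2\nu}$, the variable $X$ is uniform on these $B$ elements. The chain rule, (13) and (14) therefore yield

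$$\mathbf E\log_LB=\mathbf E\,H(X\mid X_1,\dots,X_{2\nu})\le5\eta i_0+1\le10\eta M+1\le\delta u/4 .$$

By Markov's inequality, $B>L^{u/2}$ with probability at most $\delta/2$.

Suppose that $B\le L^{u/2}$. The primes $p'_1,\dots,p'_u$ are independent of everything used so far. By (4), the probability that one of the other $B-1$ elements is congruent to $X$ modulo all of them is at most $L^{u/2}\beta^u\le2^{-u}\le\delta/4$. Thus $X$ shares its class modulo $R_\nu$ with another element of $S$ with probability at most $\delta$. ∎

*Proof of Theorem 1.*

*Step 1: the number of points.* We have $4u\le160\delta M+16/\delta+4$ and

$$(1+\eta)\Big(1+\frac1{2J}+80\delta\Big)\le1+\frac1{2J}+\varepsilon .$$

Together with $L^{2M}\le kL^3$, this gives $n_0\le Jk^{1+1/(2J)+\varepsilon}\,2^{\ell w}L^{C/\delta}$. Both $\ell$ and $w$ are at most $C_\varepsilon\log\log N$, and (11) follows.

*Step 2: layers and leaders.* List the integers of $[-N,N]$ as $\xi_1,\xi_2,\dots$ so that $a_i=|c_{\xi_i}|$ is nonincreasing. For $1\le\nu\le M$, *layer $\nu$* consists of the indices $i$ with $L^{2\nu-2}\le i<L^{2\nu}$. Since $a_i\le\|c\|_2/\sqrt i$,

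$$a_i\le L^{1-\nu}\|c\|_2\qquad\text{in layer }\nu. \tag{15}$$

Since $a_i\le\|c\|_1/i$, the indices beyond the last layer satisfy

$$\sum_{i\ge L^{2M}}a_i^2\le\frac{\|c\|_1^2}{kL}\le\delta\frac{\|c\|_1^2}k. \tag{16}$$

Assign layer $\nu$ to the unique type $\alpha$ with $M_{\alpha-1}<\nu\le M_\alpha$. For an outcome of that type, call an index $i$ of layer $\nu$ a *leader* if $\xi_i\not\equiv\xi_{i'}\pmod{R_\nu}$ for all $i'<i$.

Fix an outcome, and let $G$ be the mean of $|g|^2$ over its grid. Every $R_\nu$ divides $Q$. Hence the leaders of all the layers assigned to this type have frequencies in distinct classes modulo $Q$. Keep only these classes in (3), and use $|x+y|^2\ge|x|^2-2|x||y|$. We obtain

$$G\ge\sum_{i\text{ leader}}a_i^2-2\sum_{i\text{ leader}}a_i\sum_{\substack{i'\ne i\\ Q\mid\xi_i-\xi_{i'}}}a_{i'}. \tag{17}$$

We now average (17) over the outcomes of each type and add the results over the types.

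*Step 3: the first sum.* For $i<L^{2M}$, let $\pi_i$ be the probability that $i$ is not a leader. Let $v$ be an index in layer $\nu$. Apply Lemma 1 to $\{\xi_1,\dots,\xi_v\}$ for layer $\nu$, and to $\{\xi_i:i<L^{2\nu'}\}$ for each layer $\nu'<\nu$, always with the type assigned to the layer. This gives

$$\sum_{i\le v}\pi_i\le\delta\Big(v+\sum_{\nu'<\nu}L^{2\nu'}\Big)\le3\delta v .$$

As $a_i^2$ is nonincreasing, summation by parts shows that $\sum_{i<L^{2M}}\pi_ia_i^2\le3\delta\|c\|_2^2$. In view of (16), the first sums in (17) contribute at least

$$(1-3\delta)\|c\|_2^2-\delta\|c\|_1^2/k. \tag{18}$$

*Step 4: the second sum.* Consider a layer $\nu$, assigned to type $\alpha$. Condition on $Y$, on $p'_1,\dots,p'_u$ and on $p_1,\dots,p_{2\nu}$. This determines $R_\nu$ and the leaders of the layer. The number of free primes that remain is

$$(M_\alpha-\nu)+(M-M_\alpha+u)=M-\nu+u .$$

They are still independent and uniform, and each of them divides $Q$. For $i'\ne i$, the conditional probability that $Q\mid\xi_i-\xi_{i'}$ is zero unless $R_\nu\mid\xi_i-\xi_{i'}$. In the latter case it is at most $\beta^{M-\nu+u}$, by (4).

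The leaders of layer $\nu$ have frequencies in distinct classes modulo $R_\nu$. Each $i'$ is therefore paired with at most one of them. By (15), the expected contribution of the layer is at most

$$2L^{1-\nu}\beta^{M-\nu+u}\,\|c\|_2\|c\|_1 .$$

By (5),

$$L^{1-\nu}\beta^{M-\nu+u}\le2^{-(M-\nu+u)}L^{-M+1-u+\eta(M+u)}\le2^{-(M-\nu+u)}k^{-1/2}.$$

Moreover $\sum_{\nu\le M}2^{-(M-\nu+u)}\le2^{1-u}\le\delta$. All the layers together thus contribute at most

$$2\delta\,\|c\|_2\|c\|_1/\sqrt k\le\delta\|c\|_2^2+\delta\|c\|_1^2/k. \tag{19}$$

*Step 5: conclusion.* Let $\mathbf E_\alpha$ denote the average over the outcomes of type $\alpha$. By (7), (18) and (19),

$$J\|g\|_n^2\ge(1-\delta)\sum_{\alpha=1}^J\mathbf E_\alpha G\ge(1-5\delta)\|c\|_2^2-2\delta\|c\|_1^2/k .$$

This implies (12). For a $k$-sparse $g$ we have $\|c\|_1^2\le k\|c\|_2^2$, which gives the last assertion. ∎

Call a design *$(k,N,\kappa)$-stable*, where $0<\kappa\le1$, if every $g$ of degree at most $N$ satisfies

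$$\|g\|_n^2\ge\kappa\big(\|c\|_2^2-\|c\|_1^2/k\big). \tag{20}$$

This is a restricted eigenvalue condition of the kind used in [2]. It is preserved when $k$, $N$ or $\kappa$ is decreased. By (12), the design of Theorem 1 is $(k,N,1/(2J))$-stable.

**Theorem 2** *Let $0<\gamma<1$. The sequence (8) is equidistributed in $[0,1)$. For every $A\ge1$ and all $n\ge C_{\gamma,A}$, its first $n$ terms are $(n^{1-\gamma},n^A,\gamma/16)$-stable.*

*Proof.* For the parameters in (8) we have $1/(2J)+\varepsilon\le\gamma$. Hence (11) gives $n_0\le C_\gamma2^{h(1-\gamma^2)}\exp(C_\gamma\log^2h)$, which is at most $2^h$ for large $h$. So (8) is defined for all large $h$.

If $2^{h+1}\le n<2^{h+2}$, the first $n$ terms contain block $h$, and this block makes up more than a quarter of them. Its parameters satisfy $k\ge n^{1-\gamma}$ and, for large $n$, $N\ge n^A$. Thus (20) holds with $\kappa=1/(8J)\ge\gamma/16$.

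The number of points of a grid of size $Q$ in an interval $I\subset[0,1)$ differs from $Q|I|$ by at most one. In block $h$, all the grids but one have at least $L-1$ points, and every grid has at most $2^h/L$ points. Also $L\to\infty$ as $h\to\infty$. The first $n$ terms therefore consist of $o(n)$ complete grids and $o(n)$ further points. This proves equidistribution. ∎

The inequality passes to signals on the real line. Let $BL(\Omega;m,\mu)$ be the set of $f\in BL(\Omega)$ whose spectrum lies in some union of $m$ closed intervals of total length at most $\mu$.

**Corollary 1** *Let $\{\tau_j\}$ be the design of Theorem 1. Suppose that $T>0$, $m+\mu T/(2\pi)\le k$ and $1+\Omega T/(2\pi)\le N$. Then every $f\in BL(\Omega;m,\mu)$ satisfies*

$$\frac Tn\sum_{j=1}^n\sum_{l\in\mathbb Z}\big|f(T(\tau_j+l))\big|^2\ge\frac{1-\varepsilon}J\int_{\mathbb R}|f(t)|^2dt .$$

*Proof.* Let $\hat f$ be the Fourier transform of $f$. For $0\le\theta<1$ put

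$$g_\theta(t)=T^{-1}\sum_\xi\hat f\big(2\pi(\xi+\theta)/T\big)e(\xi t).$$

This polynomial is $k$-sparse and has degree at most $N$. Fourier inversion gives $f(T(t+l))=\int_0^1g_\theta(t)e(\theta(t+l))\,d\theta$. By Parseval's formula,

$$\sum_l|f(T(t+l))|^2=\int_0^1|g_\theta(t)|^2d\theta\qquad\text{for every }t .$$

Integration in $t$ shows that the energy of $g_\theta$, integrated over $\theta$, is $T^{-1}\int|f|^2$. It remains to apply (2) to each $g_\theta$ and integrate. ∎

The samples can also be confined to the Nyquist grid. A transfer of this kind was made with Gaussian filters in [13]; here linear interpolation is enough.

**Corollary 2** *Let $\{\tau_j\}$ be $(k,N,\kappa)$-stable, with $k\ge1/\kappa$ and $N\ge kN_0$ for a positive integer $N_0$. Put $l_j=\lfloor N_0\tau_j\rfloor$. Then every discrete signal $x_l=\sum_{\xi=0}^{N_0-1}c_\xi e(\xi l/N_0)$ satisfies*

$$\frac1{2n}\sum_{j=1}^n\big(|x_{l_j}|^2+|x_{l_j+1}|^2\big)\ge\frac\kappa{28}\Big(\|c\|_2^2-\frac{11\|c\|_1^2}k\Big).$$

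*Proof.* Let $F$ be the piecewise linear function with $F(l/N_0)=x_l$. Its Fourier coefficients are $c_{\xi\bmod N_0}\,\mathrm{sinc}^2(\pi\xi/N_0)$, where $\mathrm{sinc}(t)=\sin(t)/t$. Let $g$ be its partial Fourier sum of degree $N$.

Over each residue class modulo $N_0$, the weights $\mathrm{sinc}^2(\pi\xi/N_0)$ add up to one. Those with $|\xi|>N$ add up to at most $4/(\pi^2k)\le1/(2k)$. A weight with $|\xi|\le N_0/2$ is at least $4/\pi^2$. Hence the coefficients of $g$ have $\ell_1$ norm at most $\|c\|_1$ and squared $\ell_2$ norm at least $\|c\|_2^2/7$. Moreover $|F-g|\le\|c\|_1/(2k)$.

Let $\mathcal E$ be the left side of the asserted inequality. Since $|F(\tau_j)|^2\le|x_{l_j}|^2+|x_{l_j+1}|^2$, we get

$$4\mathcal E+\frac{\|c\|_1^2}{2k^2}\ge\|g\|_n^2\ge\kappa\Big(\frac{\|c\|_2^2}7-\frac{\|c\|_1^2}k\Big).$$

The claim follows because $1/k\le\kappa$. ∎

## 4. The MISE Rate and Its Optimality

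For periodic signals the MISE is taken over one period. Suppose first that $b=0$, that the $s\le k$ active frequencies are known, and that the noise is merely uncorrelated. The least squares estimate has $MISE=\sigma^2n^{-1}\mathrm{tr}\,\Gamma^{-1}$, where $\Gamma$ is the Gram matrix of the $s$ exponentials in the norm $\|\cdot\|_n$. Since $\mathrm{tr}\,\Gamma=s$, this is at least $\sigma^2s/n$ for any design. For the design of Theorem 1 it is at most $J\sigma^2s/((1-\varepsilon)n)$, for all spectra at once.

From now on the spectrum is unknown, and the $z_j$ are independent Gaussian variables, real or circular complex, with $\mathbf E|z_j|^2=\sigma^2$. Let $\Delta_s$ be the $\ell_1$ norm of $c$ after its $s$ largest entries are removed. Once (20) is available, the next bound follows by the usual analysis of the Lasso, cf. [2].

**Theorem 3** *Let the design be $(k,N,\kappa)$-stable with $N\ge16$, and let the data follow (9). For every $g$ of degree at most $N$ and every integer $1\le s\le k/64$, the estimate (10) satisfies*

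$$MISE(\tilde g)\le\frac C{\kappa^2}\Big(\frac{\sigma^2s\log(nN)}n+b^2\Big)+C\,\frac{\Delta_s^2}s .$$

*If $\sigma=b=0$, then $\|\tilde c-c\|_2\le\Delta_s/\sqrt s$.*

*Proof.* Put $x=\tilde c-c$. Splitting the coordinates into the $s$ largest entries of $c$ and the rest gives

$$\|c\|_1-\|\tilde c\|_1\le2\sqrt s\,\|x\|_2+2\Delta_s-\|x\|_1. \tag{21}$$

If $\sigma=b=0$, the left side is nonnegative, and (20) gives $\sqrt k\,\|x\|_2\le\|x\|_1$. Hence $(\sqrt k-2\sqrt s)\|x\|_2\le2\Delta_s$, which proves the last assertion.

Let now $\lambda>0$. Let $\mathcal B$ be the event that $|n^{-1}\sum_jz_je(-\xi\tau_j)|>\lambda/2$ for some $|\xi|\le N$. The real and imaginary parts of these averages are Gaussian with variance at most $\sigma^2/n$. Thus

$$\Pr(\mathcal B)\le4(2N+1)(nN)^{-4}\le n^{-4}.$$

Put $V=n^{-1}\sum_j|b_j+z_j\mathbf 1_{\mathcal B}|^2$. By the Cauchy–Schwarz inequality,

$$\mathbf EV^2\le C(b^4+\sigma^4n^{-2})\le C(b^4+\lambda^4).$$

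Comparing the values of (10) at $\tilde c$ and at $c$, we find

$$\tfrac12\|\tilde g-g\|_n^2\le\tfrac\lambda2\|x\|_1+V+\tfrac14\|\tilde g-g\|_n^2+\lambda\big(\|c\|_1-\|\tilde c\|_1\big).$$

With (21) and $U=2\lambda\Delta_s+V$, this becomes

$$\tfrac14\|\tilde g-g\|_n^2+\tfrac\lambda2\|x\|_1\le2\lambda\sqrt s\,\|x\|_2+U .$$

Insert the resulting bounds for $\|\tilde g-g\|_n^2$ and $\|x\|_1$ in (20):

$$\|x\|_2^2\le\frac{8\lambda\sqrt s\,\|x\|_2+4U}\kappa+\frac{32s}k\|x\|_2^2+\frac{8U^2}{\lambda^2k}.$$

Since $32s/k\le1/2$, it follows that

$$\|x\|_2^2\le C\Big(\frac{\lambda^2s}{\kappa^2}+\frac U\kappa+\frac{U^2}{\lambda^2k}\Big).$$

Now take expectations, using $\mathbf EU^2\le C(\lambda^2\Delta_s^2+b^4+\lambda^4)$. The inequalities $b^2\le\lambda^2k$ and $\lambda\Delta_s/\kappa\le\lambda^2s/\kappa^2+\Delta_s^2/s$ complete the proof. ∎

The noiseless part of this proof uses only (20), so it also applies to the discrete samples of Corollary 2, with $k/11$ in place of $k$. For every fixed $\gamma>0$ and every length $N_0\ge16$, we thus get a deterministic $\ell_2/\ell_1$ scheme of order $s\le N_0$ for the discrete Fourier transform. It reads at most $s^{1+\gamma}\exp(C_\gamma(\log\log N_0)^2)$ entries. The deterministic schemes in [12], [13] read of order $s^2$ entries, up to logarithmic factors.

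We next show that no choice of points, random or not, gives a better order of the MISE.

**Theorem 4** *Let $0<\gamma<1$ and $A\ge1$. Sample at the first $n$ terms of the sequence (8), built with $\gamma/2$ in place of $\gamma$, and let $b=0$. For $n\ge C_{\gamma,A}$, $n\le N\le n^A$ and $2\le s\le n^{1-\gamma}$, every $s$-sparse $g$ of degree at most $N$ satisfies*

$$MISE(\tilde g)\le\frac C{\gamma^2}\cdot\frac{\sigma^2s\log N}n .$$

*For any $n$ points and any estimate, the supremum of the MISE over the same signals is at least $C^{-1}\gamma\,\sigma^2s\log N/n$.*

*Proof.* The upper bound follows from Theorems 2 and 3, with $k=n^{1-\gamma/2}$ and $\Delta_s=0$.

For the lower bound we use Theorem 1 of [4]. It concerns the model $y=\Phi x+z$, where $\Phi$ is any real $n\times N$ matrix, $z$ is white Gaussian noise of variance $\sigma^2$, and $x$ has at most $s'\le n$ nonzero entries. It states that the minimax value of $\mathbf E\|\tilde x-x\|_2^2$ is at least

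$$C^{-1}\sigma^2Ns'\log(N/s')\big/\|\Phi\|_F^2 ,$$

where $\|\cdot\|_F$ is the Frobenius norm. Apply this to $g(t)=\sum_{\xi=1}^Nx_\xi\cos2\pi\xi t$ with $s'=\lfloor s/2\rfloor$. For complex noise, the imaginary parts of the data carry no information. Here $\|\Phi\|_F^2\le nN$ and $\log(N/s')\ge\gamma\log N$, which gives the claim. ∎

Finally, we return to the model of [15] and to its decay condition, which we need with $r>0$:

**(F)** There are $r>0$ and $C_f>0$ such that $|f(t)|\le C_f|t|^{-r-1}$ for $|t|\ge T$.

Sample $f$ at $t_j=2T\tau_j-T$, and compute $\tilde g$ from (10) with

$$b=2C_fT^{-r-1}\sum_{l\ge1}(2l-1)^{-r-1}.$$

Put $\tilde f(t)=\tilde g((t+T)/(2T))$ for $|t|\le T$, and $\tilde f(t)=0$ elsewhere.

**Theorem 5** *Let $f\in BL(\Omega;m,\mu)$ satisfy (F). Let the design be $(k,N,\kappa)$-stable, with $N\ge\max(16,\Omega T/\pi)$ and $m+\mu T/\pi\le k/64$. Then, over the whole real line,*

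$$MISE(\tilde f)\le\frac{C_r}{\kappa^2}\Big(\frac{\sigma^2\,T(m+\mu T)\log(nN)}n+C_f^2\,T^{-(2r+1)}\Big).$$

*Proof.* The periodization $g(t)=\sum_{l\in\mathbb Z}f(2Tt-T+2Tl)$ is continuous and has the Fourier coefficients $(-1)^\xi\hat f(\pi\xi/T)/(2T)$. It is therefore a polynomial of degree at most $N$ with at most $m+\mu T/\pi$ terms. By (F), $|g(t)-f(2Tt-T)|\le b$ on $[0,1]$, so the data follow (9). Furthermore,

$$MISE(\tilde f)\le4T\big(MISE(\tilde g)+b^2\big)+2C_f^2T^{-(2r+1)}.$$

Theorem 3 with $\Delta_s=0$ finishes the proof. ∎

For example, fix $m,\mu,\sigma,r,C_f$, use the sequence (8) with $\gamma=1/2$, and take $T=(n/\log n)^{1/(2r+3)}$. Then

$$MISE(\tilde f)=O\Big((\log n/n)^{\frac{2r+1}{2r+3}}\Big).$$

Up to the logarithm this is the rate of [15], and it now holds uniformly over all positions of the bands within a bandwidth $\Omega$ as large as any fixed power of $n$. The full strength of Theorem 1 is needed when the bands are many or the noise is small. In that case the number $m+\mu T/\pi$ of unknowns may be of order $n^{1-\gamma}$ for any fixed $\gamma>0$, whereas pairwise correlation bounds stop at about $\sqrt n$.

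## 5. Concluding Remarks

We have constructed deterministic quasi-random sequences that give the same order of mean-square error as random sampling, for unknown spectra with up to $n^{1-\gamma}$ frequencies in a band of polynomial width. The construction also has a geometric consequence. By (20), the polynomials vanishing on the design form an explicit subspace of codimension at most $n$ on which $\|c\|_2\le\|c\|_1/\sqrt k$.

The periodic results hold for images and other $d$-dimensional signals. Let $g$ have degree at most $N_1$ in each of $d$ variables, and put $K=2N_1+1$. The polynomial $t\mapsto g(t,Kt,\dots,K^{d-1}t)$ has the same coefficients as $g$, and its degree is less than $K^d$. Theorems 1 and 3 therefore apply to the points $(\tau_j,K\tau_j,\dots,K^{d-1}\tau_j)\bmod1$, with $N=\max(16,K^d)$. The exponent of $k$ in (11) does not depend on $d$.

Several limitations should be noted. The constant $C_\varepsilon$ produced by the proof is very large, so the gain over $k^2$ points is asymptotic. The estimate (10) is a convex program in $2N+1$ unknowns, and we make no claim of sublinear running time. We also prove no upper bound for $\|g\|_n$ matching (2), so the explicit construction of restricted isometries with nearly linearly many rows is not settled here. Finally, our constant $\kappa$ approaches one only at about $k^{3/2}$ points. It remains open whether $k^{1+\gamma}$ explicit points can achieve this for small $\gamma$.
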